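# Limits of Learning Convolutionally Low-Rank Models: Multiwavelets Are Asymptotically Optimal for Change Points, but Not Always for Bursts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning-Based Convolution Nuclear Norm Minimization (LbCNNM) relies on an orthonormal, possibly overcomplete transform that gives a time series low convolution rank. We ask how low this rank can be, at full kernel size, when an $r$-dimensional background of trends and seasonality is disturbed $s$ times.

For a fixed background and $s$ change points among $m$ samples, every transform leaves worst-case rank at least $(1-o(1))\,rs\log_2(m/s)$ as $m/s\to\infty$, however overcomplete it is. Multiwavelets attain this bound for even $r$.

For bursts occupying $s$ of $J$ fixed segments of length $b$, each long enough to determine the background, the worst-case rank is at least $sb+rs\ln(J/s)$. For polynomial trends of sufficiently high order, we construct a $2m\times m$ transform with rank at most $sb+(1+\varepsilon)rs\ln(J/s)+O_{r,\varepsilon}(s)$. This improves the logarithmic term of multiwavelets by a factor approaching $\ln 2$, which is the best possible.

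**Index Terms:** time series forecasting, sparsity and low-rankness, dictionary learning, Parseval frames, multiwavelets, lower bounds.

## 1 Introduction

Forecasting is easiest for series that consist of trends and seasonality alone, but real series also contain abrupt changes and short disturbances. Liu and Zhang [2] showed that missing values can be recovered by minimizing the nuclear norm of a convolution matrix $\mathcal A_k(\cdot)$, provided that this matrix has low rank. To reach less regular series, Liu [1] proposed LbCNNM:

$$\min_{\mathbf x\in\mathbb R^m}\|\mathcal A_k(A\mathbf x)\|_*\quad\text{s.t.}\quad \mathcal P_\Omega(\mathbf x-\mathbf y)=0 .$$

Here $\mathbf y$ is the target, $\Omega$ is the observed set, $k$ is the kernel size, and $A\in\mathbb R^{q\times m}$ is learned subject to $A^TA=I_m$.

The forecast horizon guaranteed in [1] is inversely proportional to the rank of $\mathcal A_k(A\mathbf y)$. For data in an $r$-dimensional space, that paper achieves rank at most $2r$. For data with dynamics, it fits the transform to a code in which the background and the disturbances are stored separately. It also suggests that highly overcomplete transforms may do better. This leads to the following problem.

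**Problem 1.1 (Least Learnable Convolution Rank).** A series follows an $r$-dimensional background except for $s$ events at unknown positions. What is the smallest worst-case convolution rank over all $q$ and all orthonormal $A\in\mathbb R^{q\times m}$?

Later work on these models treats learned convolution eigenvectors [3] and interval forecasts [4]. The closest results we know concern sparse orthogonal matrices. Alpert's multiwavelets and their discrete versions [5], [6] spend $r$ coefficients per event at each dyadic scale. Cheon and Shader [7] showed that a square orthogonal matrix with one full row has at least $(1-o(1))m\log_2m$ nonzero entries, matching the Haar matrix. Their result concerns one background vector and allows no redundancy. To our knowledge, the leading constants below were not previously known.

The main contributions are as follows.

- For change points in any fixed background of polynomial trends and periodic components, no Parseval frame improves the leading term of multiwavelets.
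- For bursts, we prove a nonasymptotic lower bound with the natural logarithm in place of the binary one.
- We construct a transform that approaches this smaller constant for polynomial trends of high order. It has the size $q=2m$ used in [1].

Section 2 fixes the models, Section 3 states the results, Section 4 proves them, and Section 5 concludes.

## 2 Notations and Preliminaries

### 2.1 Summary of Main Notations

We write $[m]=\{1,\dots,m\}$, and $(t,t']$ denotes an interval of integers. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\|\cdot\|_0$ counts nonzero entries. A matrix $B$ is *orthonormal* if $B^TB=I$, that is, if its rows form a Parseval frame. Each such row has Euclidean norm at most 1.

We often use one elementary fact. If finitely many linear functionals are each nonzero on a real subspace, then some vector of the subspace makes all of them nonzero.

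### 2.2 Convolution Rank and Sparsity

For $\mathbf z\in\mathbb R^q$ and $k\le q$, the columns of $\mathcal A_k(\mathbf z)$ are $\mathbf z$ and its next $k-1$ cyclic shifts. The Fourier matrix $F$ turns $\mathcal A_k(\mathbf z)$ into $\operatorname{diag}(F\mathbf z)$ times a Vandermonde matrix with distinct nodes. Hence

$$\operatorname{rank}\mathcal A_k(\mathbf z)=\min(k,\|F\mathbf z\|_0).$$

For a class $\mathcal Y\subset\mathbb R^m$, define

$$\kappa(\mathcal Y)=\min_{q\ge m}\ \min_{A^TA=I_m}\ \max_{\mathbf y\in\mathcal Y}\operatorname{rank}\mathcal A_q(A\mathbf y).$$

Let $\kappa_2(\mathcal Y)\ge\kappa(\mathcal Y)$ be the same quantity with $q=2m$. At kernel size $k$, every transform has worst-case rank at least $\min(k,\kappa(\mathcal Y))$.

Let $Q$ be the orthogonal matrix of real Fourier sines and cosines, and put $B=QA$. As in [1], this reduces convolution rank to sparsity.

- **Lower bounds.** Since $\|B\mathbf y\|_0\le\|FA\mathbf y\|_0$, it suffices to bound $\max_{\mathbf y}\|B\mathbf y\|_0$ for every orthonormal $B$.
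- **Upper bounds.** For $q=2m$, pair the sine and cosine of each frequency, and pair the constant row with the alternating row. Each pair controls two Fourier coefficients. Suppose that an orthonormal $B$ has at most $2m$ rows, arranged in groups of even size. Pad it with zero rows and set $A=Q^TB$. The convolution rank of $A\mathbf y$ is then at most the total size of the groups on which $B\mathbf y$ is nonzero.

### 2.3 Backgrounds and Dynamics

A *background* is an $r$-dimensional space $\mathcal L$ of real sequences, each of which is a polynomial of degree less than $a$ on every residue class modulo $p$. This includes the sums of lines and periodic signals considered in [1]. We write $\Pi_r$ for the background of all polynomials of degree less than $r$.

**Definition 2.1 (Change Points).** A series $\mathbf y\in\mathbb R^m$ belongs to $\mathcal C_s$ if $[m]$ splits into at most $s+1$ intervals, on each of which $\mathbf y$ agrees with some member of $\mathcal L$.

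**Definition 2.2 (Bursts).** Let $m=Jb$, and divide $[m]$ into $J$ consecutive *segments* of length $b$. A series belongs to $\mathcal B_s$ if it agrees with a single member of $\mathcal L$ outside at most $s$ segments.

### 2.4 Bundles

Let the columns of $U\in\mathbb R^{m\times r}$ be a basis of $\mathcal L$, evaluated on $[m]$. A *bundle* is a submatrix $X$ formed by some rows of $B$. Its *response* is $XU$ and its *Gram matrix* is $(XU)^TXU$. A row with zero response is a *detail*.

Our constructions start from $B=I_m$ and repeatedly replace a bundle $X$ by $VX$, with $V$ orthonormal. This preserves $B^TB$ and the bundle's Gram matrix, and it does not enlarge the bundle's support. We use two moves on a bundle of $n\ge r$ rows.

- **(M1)** Turn it into $r$ rows and $n-r$ details, by a QR factorization of $XU$.
- **(M2)** If its Gram matrix is invertible and equals $Z^TZ$, turn it into a bundle with response $Z$ and $n-r$ details. To do so, use the isometry $XU\theta\mapsto Z\theta$ and send the orthogonal complement of the range of $XU$ to new coordinates.

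## 3 Analyses and Constructions

### 3.1 Change Points

**Theorem 3.1 (Change Points).** Fix a background $\mathcal L$ of dimension $r$. As $m/s\to\infty$,

$$\kappa(\mathcal C_s)\ge(1-o(1))\,rs\log_2(m/s).$$

If $r$ is even and $r,s\le m$, then $\kappa_2(\mathcal C_s)\le rs(\log_2(m/s)+3)$. Both bounds hold, with no parity condition, for the minimum of $\max_{\mathbf y\in\mathcal C_s}\|B\mathbf y\|_0$ over all orthonormal $B$.

For piecewise linear series, the optimum is therefore $(2+o(1))s\log_2(m/s)$. No learning method and no increase of $q$ beyond $2m$ can improve this leading term.

The recovery condition of [1, Theorem 3.1] allows fewer than $k/(4\mu\operatorname{rank}\mathcal A_k(A\mathbf y))$ missing entries, where $\mu\ge1$. With $q=2m$, this allowance is at most $(1+o(1))m/(2rs\log_2(m/s))$ for some series in $\mathcal C_s$.

### 3.2 Bursts

**Theorem 3.2 (Lower Bound).** Suppose that no nonzero member of $\mathcal L$ vanishes on a segment. Then, for $1\le s\le J$,

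$$\kappa(\mathcal B_s)\ \ge\ sb+rs\sum_{j=s}^{J-1}\frac1j\ \ge\ sb+rs\ln(J/s).$$

For $\Pi_r$, the hypothesis means $b\ge r$. Storing the background and the bursts separately would take only $r+sb$ coefficients. The theorem shows that no orthonormal transform realizes such a code when $J/s$ is large.

Multiwavelets do not meet this lower bound. Take $\mathcal L=\Pi_r$ and $b\ge r$, and let $J$ and $s$ be powers of two. Above the segment level, each multiwavelet is a nonzero polynomial of degree less than $r$ on each half of its interval, so it vanishes on no segment of that interval. Thus $s$ evenly spaced bursts can produce $sb+rs\log_2(J/s)$ nonzero coefficients. For high orders, the smaller constant is the correct one.

**Theorem 3.3 (Construction).** For every $\varepsilon>0$ there is $r_0$ with the following property. For each $r\ge r_0$ there is $C=C(r,\varepsilon)$ such that, for $\mathcal L=\Pi_r$, all $b\ge1$ and all $1\le s\le J$,

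$$\kappa_2(\mathcal B_s)\le sb+(1+\varepsilon)\,rs\ln(J/s)+Cs.$$

The transform does not depend on $s$.

Consequently, for $\mathcal L=\Pi_r$ and $b\ge r$, the ratio $(\kappa(\mathcal B_s)-sb)/(rs\ln(J/s))$ approaches 1 when first $J/s$ and then $r$ become large.

The construction merges $K$ parts of a series at once. A special orthogonal matrix does this with about $r\ln K$ details per part, compared with $r\log_2K$ for binary merging. However, it accepts only inputs with particular Gram matrices.

Two observations remove this restriction. First, polynomials are very small on each part once a few directions are set aside, and these directions number only $O(r)$ in total. Second, a thin, evenly spread *reservoir* of segments can raise the remaining small Gram matrices to exactly the required values. Reservoir segments meet many details, but the reservoir is so small that their remaining recursion is correspondingly shorter.

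### 3.3 Discussions

**On Orthonormality.** The logarithms come from the constraint $A^TA=I_m$. For $\Pi_r$, the first $r$ samples together with all $r$th differences form an invertible transform. It has at most $r+rs$ nonzero coefficients on $\mathcal C_s$, and at most $r+s(b+r)$ on $\mathcal B_s$.

**On the Scope.** The results concern exact rank, and they do not bound the error of LbCNNM on approximately low-rank data. The order $r_0$ in our proof is very large. We do not determine the burst constant for small $r$. For isolated outliers ($b=1$), Theorem 3.3 applies, but we have no matching lower bound.

## 4 Mathematical Proofs

Three ideas are adapted from elsewhere. Counting interleavings along a binary tree comes from the data structure lower bounds of Wilber [8] and Pătraşcu and Demaine [9]. Sampling at every scale is familiar from depth-two circuit bounds [10]. The subset pattern in Lemma 4.3 follows the broadcast scheme of Maddah-Ali and Tse [11].

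### 4.1 Proof of Theorem 3.1

#### 4.1.1 The Upper Bound

This is the construction of [5], [6]. Divide $[m]$ into $2^{\lfloor\log_2(m/r)\rfloor}$ intervals with lengths between $r$ and $2r$, and build the dyadic tree above them. Apply (M1) at each leaf, and then to the two bundles below each internal node. Pad each node's details to $r$ rows. Including the root bundle, there are at most $2m$ rows.

A node's details vanish on $\mathbf y$ unless a change point lies inside its interval. At depth $j$, this happens at no more than $\min(s,2^j)$ nodes. Summing over $j$ and adding the root bundle gives the bound.

#### 4.1.2 Active Cuts

For the lower bound, $c$ and $C$ denote positive constants depending only on $\mathcal L$.

**Lemma 4.1.** If $P\subset P'$ are intervals with $|P|\ge ap$, then every $f\in\mathcal L$ satisfies

$$\max_{P'}|f|\le C\,(|P'|/|P|)^{a-1}|P|^{-1/2}\|f\mathbf 1_P\|_2 .$$

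*Proof.* Put $g=p\lfloor|P|/(ap)\rfloor\ge|P|/(2a)$. Within each residue class modulo $p$, the interval $P$ contains $g/p$ disjoint progressions with $a$ terms and step $g$. On one of them, the squared norm of $f$ is at most $(p/g)\|f\mathbf 1_P\|_2^2$. Apply Lagrange interpolation at that progression. ∎

Let $B$ be orthonormal with rows $\mathbf b_i$, and let $n=\max_{\mathbf y\in\mathcal C_s}\|B\mathbf y\|_0$. Set

$$\lambda=m/s,\qquad \ell=\log_2\lambda,\qquad d=2r\ell,\qquad L=\lceil\sqrt\ell\,\rceil .$$

We may assume $n\le rs\ell$. Note that $\log d=o(L)$.

Let $R$ be the set of rows not orthogonal to $\mathcal L$. For $i\notin R$, call a cut $t\in\{0,\dots,m\}$ *active* if $\mathbf b_i$ is not orthogonal to $\mathcal L\mathbf 1_{(t,m]}$. Let $T_i$ be the set of active cuts and put $x_i=|T_i|$. Choosing $s$ independent uniform cuts in $[m]$ gives

$$n\ge|R|+\sum_{i\notin R}\bigl(1-e^{-x_i/\lambda}\bigr).\tag{1}$$

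Call a row *heavy* if it lies in $R$ or has $x_i>\lambda$, and *light* otherwise. By (1),

$$\#\{\text{heavy rows}\}\le ds,\qquad \sum_{i\text{ light}}x_i\le dm.\tag{2}$$

The inactive cuts of a light row include $0$ and $m$, so they divide $[m]$ into intervals, which we call its *parts*. The restriction of the row to each part is orthogonal to $\mathcal L$. The active cuts inside a part form its *run*. For $f\in\mathcal L$, only parts whose runs contain $t$ or $t'$ contribute to $\langle\mathbf b_i,f\mathbf 1_{(t,t']}\rangle$.

#### 4.1.3 One Range of Scales

**Lemma 4.2.** For each integer $M\ge2$ there is $D=D(\mathcal L,M)$ such that the following holds for all sufficiently large $\lambda$. If $\delta$ is an integer with $2^{DL}\le\delta\le\lambda2^{-3L}$, and $\mathcal E$ is the set of light rows with $\delta/d\le x_i\le2^Ld\delta$, then

$$\sum_{i\in\mathcal E}x_i\ge(1-1/M)\,rLm .$$

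*Proof.* **Step 1: deleting short runs.** Put $\beta=8a+2$, $D=\beta^{2M}+1$, and

$$h_v=\lfloor\delta\,2^{-L\beta^v}\rfloor\qquad(0\le v\le2M).$$

All these numbers are at least $2^L$. The $M$ ranges $[h_{v+1},h_{v-1})$ with $v$ odd are disjoint. Choose an odd $v$ for which runs with lengths in this range account for at most a $1/M$ fraction of $\sum_{\mathcal E}x_i$. Write $h=h_v$ and $h'=h_{v+1}$.

In each light row, set to zero every part whose run is shorter than $h'$. Call the resulting matrix $B'$. Let $\widetilde T_i$ be the set of $t$ such that $t$ or $t+h$ belongs to a retained run of row $i$.

A retained run of length $x$ contributes at most $x+\min(x,h)$ elements to $\widetilde T_i$. Since $h/h_{v-1}=o(1)$,

$$|\widetilde T_i|\le2x_i,\qquad \sum_{\mathcal E}|\widetilde T_i|\le\Bigl(1+\frac1M+o(1)\Bigr)\sum_{\mathcal E}x_i.\tag{3}$$

**Step 2: an invertible interleaving matrix.** Let $N=\lfloor m/\delta\rfloor-1$. For $j\in[N]$, draw $t_j$ independently and uniformly from $((j-1)\delta,j\delta]$.

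A *node* at level $l\in[L]$ consists of the points $t_j$ whose indices lie in one residue class modulo $2^l$. List them as $\tau_1<\dots<\tau_\nu$. Its two children are the points in even and in odd positions. Consecutive points are more than $\delta$ apart.

For $1<j<\nu$, let $X_j$ and $Y_j$ be $m\times r$ matrices whose columns are orthonormal bases of

$$\mathcal L\mathbf 1_{(\tau_j,\tau_j+h]}\qquad\text{and}\qquad\mathcal L\mathbf 1_{(\tau_{j-1},\tau_{j+1}]},$$

respectively. The second interval contains the first and has length at most $2^{L+2}\delta$. By Lemma 4.1, all entries of $X_j$ and $Y_j$ have square at most $C/h$. The same lemma shows that every singular value of $X_j^TY_j$ is at least

$$\sigma=c\,\bigl(h/(2^L\delta)\bigr)^a\le1 .$$

Concatenate these matrices as $F_0=[X_{\rm even},Y_{\rm odd}]$ and $F_1=[Y_{\rm even},X_{\rm odd}]$. Each has norm at most $\sqrt2$. The endpoints used in $F_0$ are of the form $\tau_j$ or $\tau_j+h$ with $j$ even, and those used in $F_1$ have $j$ odd.

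The square matrix $F_0^TF_1$ has order $r(\nu-2)$ and the form

$$\begin{bmatrix}D_0&0\\ E&D_1\end{bmatrix},\qquad\|E\|\le1 .$$

Here $D_0$ and $D_1$ are block diagonal, with blocks $X_j^TY_j$ or their transposes. Hence the least singular value of $F_0^TF_1$ is at least $\sigma^2/2$.

**Step 3: the rank survives deletion.** Put $\Delta_u=(B-B')F_u$ for $u=0,1$. Split $\Delta_u$ into a matrix $\Delta_u'$ of norm at most $\sigma^2/10$ and a matrix of rank at most $100\sigma^{-4}\|\Delta_u\|_F^2$.

Since $B^TB=I$, the product $(BF_0-\Delta_0')^T(BF_1-\Delta_1')$ is within $3\sigma^2/10$ of $F_0^TF_1$. It is therefore invertible, and

$$\operatorname{rank}\bigl((B'F_0)^TB'F_1\bigr)\ge r(\nu-2)-100\sigma^{-4}\bigl(\|\Delta_0\|_F^2+\|\Delta_1\|_F^2\bigr).\tag{4}$$

An entry of $\Delta_u$ involves at most two deleted parts, each with at most $h'$ points. Its square is thus at most $Ch'/h$. It vanishes unless its row is light and an endpoint of its column is active for that row. Each endpoint serves at most $3r$ columns.

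By (2), the expected error term in (4), summed over the nodes of one level, is at most

$$C\sigma^{-4}\,\frac{h'}h\,\frac{dm}\delta .$$

We have $\sigma^{-4}\le C2^{8aL\beta^v}$ and $h'/h\le2\cdot2^{-(8a+1)L\beta^v}$. This error is therefore at most $Cd2^{-L}m/\delta=o(m/\delta)$.

Also $2^{L+1}=o(N)$. Thus the ranks in (4), summed over all nodes, have expectation at least

$$(1-o(1))\,rLm/\delta.\tag{5}$$

**Step 4: counting contributing rows.** The rank in (4) is at most the number of heavy rows plus the number of light rows for which $\widetilde T_i$ meets both children.

There are fewer than $2^{L+1}$ nodes. If $\widetilde T_i$ contains $H_i$ sample points, it meets both children of at most $(H_i-1)_+$ nodes. By independence,

$$\mathbb EH_i\le|\widetilde T_i|/\delta,\qquad \mathbb E(H_i-1)_+\le\mathbb E\binom{H_i}2\le2x_i^2/\delta^2 .$$

Using (2), the total expected contributions are bounded as follows.

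- Heavy rows contribute at most $2^{L+1}ds=o(m/\delta)$.
- Light rows with $x_i>2^Ld\delta$ number at most $m/(2^L\delta)$, and contribute at most $2m/\delta$.
- Light rows with $x_i<\delta/d$ contribute at most $2m/\delta$.
- Rows in $\mathcal E$ contribute at most $\sum_{\mathcal E}|\widetilde T_i|/\delta$.

Compare with (5) and apply (3). Since $L\to\infty$ and $(1+1/M)^{-1}>1-1/M$, the lemma follows. ∎

#### 4.1.4 Summing over Scales

Choose powers of two $\delta$ in the permitted range, with consecutive ratio $2^{L+2\lceil\log_2d\rceil+1}$. There are $(1-o(1))\ell/L$ of them, and their sets $\mathcal E$ are disjoint.

Every row in these sets has $x_i/\lambda\le d2^{-2L}=o(1)$. Lemma 4.2 and (1) now give

$$n\ge(1-1/M-o(1))\,rs\ell .$$

Since $M$ is arbitrary, Theorem 3.1 follows. ∎

### 4.2 Proof of Theorem 3.2

Let $B$ be orthonormal and define $R$ as above. Let $S_i$ be the set of rows that do not vanish on segment $i$. Write $\phi(j)$ for the mean size of $R\cup\bigcup_{i\in I}S_i$ over all $j$-element sets $I\subset[J]$. Then

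$$\max_{\mathbf y\in\mathcal B_s}\|B\mathbf y\|_0\ge\phi(s),\qquad\phi(J)\ge m .$$

For a given $I$, call a row *private* if it lies outside $R$ and in exactly one $S_i$ with $i\in I$. The mean number of private rows is $j(\phi(j)-\phi(j-1))$. Let $Z$ consist of the other rows in the union, and let $B_Z$ be the corresponding submatrix.

Vectors supported on different segments of $I$ have orthogonal images under $B_Z$, because every row contributing to their inner product lies in $Z$.

The image of each such segment has dimension at least $r$. Indeed, let $\mathbf x$ be the restriction of a nonzero $f\in\mathcal L$ to the segment. Since $R\subset Z$,

$$\langle B_Z\mathbf x,B_Zf\rangle=\langle\mathbf x,f\rangle=\|\mathbf x\|_2^2>0 .$$

It follows that $|Z|\ge rj$. Averaging gives $\phi(j)-j(\phi(j)-\phi(j-1))\ge rj$. For $j\ge2$, this is

$$\frac{\phi(j-1)}{j-1}-\frac{\phi(j)}j\ge\frac r{j-1}.$$

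Sum over $j=s+1,\dots,J$ and use $\phi(J)/J\ge b$. ∎

### 4.3 Proof of Theorem 3.3

#### 4.3.1 A Merge with Harmonic Cost

**Lemma 4.3.** For each $K\ge2$ there is $\gamma>0$ such that, whenever $2(K-1)!$ divides $r$, there is an orthogonal matrix $O$ on $(\mathbb R^r)^K$ with the following properties.

1. Its first $r$ rows are $[C_1^T,\dots,C_K^T]$, where $C_i^TC_i\succeq\gamma I$ and $\sum_iC_i^TC_i=I$.
2. Its other rows form groups of even size. Each group is supported on a specified set of blocks, and the groups whose sets contain a given block have total size $r\sum_{j=1}^{K-1}1/j$.

In particular, $O$ maps $(C_1\theta,\dots,C_K\theta)$ to $(\theta,0)$.

*Proof.* First take blocks of dimension $\rho=(K-1)!$. At stage $j$, each $j$-element subset of $[K]$ owns $(j-1)!(K-j)!$ rows supported on its blocks. We maintain one invariant: the rows owned by sets containing $i$, restricted to block $i$, form a basis of $\mathbb R^\rho$. At stage 1, use the standard basis.

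To pass to stage $j+1$, each set divides its rows equally among its $K-j$ supersets of size $j+1$. Each such superset $S$ arranges the rows it receives into $(j-1)!(K-j-1)!$ tuples $(\mathbf g_u)_{u\in S}$, where $\mathbf g_u$ comes from $S\setminus\{u\}$.

From each tuple, output the row $\sum_u\mathbf g_u/\sqrt{j+1}$. Let $S$ own an orthonormal basis of

$$\Bigl\{\sum_uc_u\mathbf g_u:\ \sum_uc_u=0\Bigr\}.$$

For $i\in S$, the row $\mathbf g_i$ vanishes on block $i$. The zero-sum combinations therefore span, on that block, the same space as the other $j$ rows of the tuple. This preserves the invariant.

The sets containing $i$ output

$$\binom{K-1}{j}(j-1)!(K-j-1)!=\rho/j$$

rows at this step. At stage $K$ there remain $\rho$ rows, and their restriction to each block is invertible. Place them first. All operations were orthogonal, so the resulting matrix is orthogonal.

Finally, take a direct sum of $r/\rho$ copies. The groups have even size, and $\gamma$ depends only on $K$. ∎

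#### 4.3.2 Localization of Polynomials

**Lemma 4.4.** Fix $K\ge2$ and $0<\xi<1$, and divide $[-1,1]$ into equal intervals $I_1,\dots,I_K$. For all sufficiently large $r$, there are subspaces $V_i\subset\Pi_r$ whose codimensions sum to at most $15r$ and which satisfy

$$\int_{I_i}f^2\le\xi\int_{-1}^1f^2\qquad(f\in V_i).$$

*Proof.* Let $\|f\|_\infty$ be the maximum of $|f|$ on $[-1,1]$. The Legendre expansion gives $\|f\|_\infty^2\le\frac{r^2}2\int_{-1}^1f^2$. Bernstein's growth inequality gives $|f(z)|\le e^{rg(z)}\|f\|_\infty$ for complex $z$, where

$$g(z)=|\operatorname{Im}\arccos z|,\qquad\cosh g(z)=\tfrac12\bigl(|z-1|+|z+1|\bigr).$$

Let $c_i$ be the center of $I_i$. On the disc $|z-c_i|\le e/K$,

$$g(z)\le g_i:=\frac{2e}{K\sqrt{1-|c_i|}} .$$

To see this when $1-|c_i|\ge2e/K$, integrate the derivative of $\arccos$, using $|1-z^2|\ge(1-|c_i|)/4$ on the disc. Otherwise, $\cosh g\le1+e/K$ gives $g\le\sqrt{2e/K}\le g_i$. Moreover,

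$$\sum_ig_i\le\frac{4e}{\sqrt K}\sum_{j\le\lceil K/2\rceil}\frac1{\sqrt{2j-1}}\le4e\sqrt{\frac{K+1}K}<14 .$$

Let $V_i$ consist of the polynomials vanishing at $c_i$ to order at least $n_i=\lceil rg_i+\ln(r/\sqrt\xi)\rceil$. The Schwarz lemma gives $|f|\le e^{rg_i-n_i}\|f\|_\infty$ on $I_i$, which implies the required inequality. Finally, $\sum_in_i\le14r+K(1+\ln(r/\sqrt\xi))\le15r$ for large $r$. ∎

#### 4.3.3 The Recursive Partition

Assume $\varepsilon\le1$. Fix $K$ with $18/\ln K\le\varepsilon/3$, take $\gamma$ from Lemma 4.3, and set

$$w=\lceil e^{2K+15}\rceil,\qquad\eta=1/(2w).$$

Round $r$ up to a multiple of $2(K-1)!$. This enlarges the class and, for large $r$, increases $r$ by a factor of at most $1+\varepsilon/3$. Take $r$ large enough for Lemma 4.4 with $\xi=\eta\gamma/2$.

A *piece* is an increasing list of segments for which some affine map sends every point of the $j$th segment to within $w$ of $j$. The list of all $J$ segments is a piece.

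A piece with fewer than $N_0$ segments is a leaf, where $N_0=N_0(r,K)$ will be large. Split any other piece $P$, with $N$ segments, as follows. Every $w$th segment goes to the reservoir $P_0$. The remaining list is cut into consecutive lists $P_1,\dots,P_K$ whose sizes differ by at most one.

These children are again pieces. For $P_0$, divide the affine map by $w$. The $j$th remaining index is within 1 of $jw/(w-1)$, so rescaling leaves error at most $(w+1)(w-1)/w\le w$. Passing to a consecutive sublist only requires a translation.

For large $N_0$, every child has at least $N/(2w)$ segments. The reservoir has at most $N/w$, and each other child has at most $N/K$.

Let $G$ and $G_i$ be the Gram matrices of $\Pi_r$ on $P$ and $P_i$, so that $G=\sum_{i=0}^KG_i$. Compose the affine map of $P$ with the rescaling of $[0,N]$ to $[-1,1]$. After multiplication by $2/(bN)$, the quadratic forms $G$, $G_0$ and $G_i$ for $i\ge1$ converge respectively to

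$$\int_{-1}^1f^2,\qquad\frac1w\int_{-1}^1f^2,\qquad\Bigl(1-\frac1w\Bigr)\int_{I_i}f^2 .$$

These are Riemann sums with errors $O_{r,K}(1/N)\int_{-1}^1f^2$, uniformly in the piece and in $b$.

Choose the basis of $\Pi_r$ so that $G=I$. For large $N_0$, Lemma 4.4 and the min–max principle give

$$G_0\succeq\eta I,\qquad\sum_{i=1}^K\#\{\text{eigenvalues of }G_i\text{ above }\eta\gamma\}\le15r.\tag{6}$$

#### 4.3.4 Merging the Children

Suppose that each child $P_i$ supplies a bundle of $r$ rows, supported on $P_i$, with Gram matrix $G_i$. We obtain such a bundle for $P$ in five steps.

1. For $i\ge1$, rotate the bundle by the singular value decomposition of its response. Split it into a *strong* part and a *weak* part, where the weak Gram matrix satisfies $W_i\preceq\eta\gamma I$. By (6), the strong parts can be chosen to have at most $15r$ rows in total.

2. Put $D_i=\eta C_i^TC_i-W_i\succeq0$. Since $\sum_{i\ge1}D_i\preceq\eta I\preceq G_0$, we also have $D_0:=G_0-\sum_{i\ge1}D_i\succeq0$. Use (M2) to turn the reservoir bundle into $K+1$ bundles of $r$ rows, with responses $D_0^{1/2},\dots,D_K^{1/2}$.

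3. Join the $i$th weak part to the bundle with Gram matrix $D_i$. By (M2), obtain $r$ rows with response $\sqrt\eta\,C_i$ and at most $r$ details. Pad the details to $r$ rows. All these rows are supported on $P_i\cup P_0$.

4. Apply $O$ to the $K$ bundles from step 3. By Lemma 4.3, all but the first $r$ output rows are details.

5. Join those $r$ rows to the strong parts and to the bundle with Gram matrix $D_0$. There are at most $17r$ rows, and their total Gram matrix is $G$. Apply (M1) and pad the details to $16r$ rows.

The merge produces $(2K+15)r$ details in groups of even size. A segment of $P_i$ with $i\ge1$ meets groups of total size at most $r(\ln K+18)$. A reservoir segment meets at most $(2K+15)r\le r\ln w$.

In both cases, if the segment's child has $N'$ segments, its cost at this merge is at most

$$(1+\varepsilon/3)\,r\ln(N/N').\tag{7}$$

#### 4.3.5 Counting Rows

If $m<4r$, then $\kappa_2\le2m<8r$ and there is nothing to prove. Otherwise, for large $N_0$, every leaf has at least $r$ points.

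In a leaf, first apply (M1) to each segment if $b>r$. Then apply (M1) to all remaining non-detail rows of the leaf. Pad each group of details to even size. The leaves produce at most $3m/2$ details in total, and a segment meets leaf groups of total size at most $b+rN_0$.

There are at most $2wJ/N_0$ internal pieces. For large $N_0$, their details number at most $m/4$. Including the root bundle, the orthonormal matrix $B$ has at most $2m$ rows.

Now let $\mathbf y\in\mathcal B_s$. A group of details vanishes on $\mathbf y$ unless it meets a disturbed segment.

Every child has at most half as many segments as its parent. Pieces with sizes in $(2^jJ/s,\,2^{j+1}J/s]$ are therefore disjoint. Hence at most $2s$ pieces have more than $J/s$ segments, and their merges contribute at most $2s(2K+15)r$ rows.

For the smaller pieces, (7) telescopes along the path of each disturbed segment. Section 2.2 now gives

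$$\kappa_2(\mathcal B_s)\le r+2s(2K+15)r+s(b+rN_0)+(1+\varepsilon/3)\,rs\ln(J/s).$$

Undoing the rounding of $r$ and using $(1+\varepsilon/3)^2\le1+\varepsilon$ completes the proof. ∎

## 5 Conclusion

Under any orthonormal transform, the worst-case cost of a change point or a sufficiently long burst is at least proportional to the dimension of the background times a logarithm. For change points in a fixed background, multiwavelets have the best leading constant among all Parseval frames, and they give the least convolution rank asymptotically when $r$ is even. For bursts on fixed segments of length at least $r$ in a polynomial trend, the optimal constant approaches that of the natural logarithm as the order grows. In both sharp results, the size $q=2m$ already used by LbCNNM is sufficient.
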